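# Weak function approximation suffices for arbitrarily accurate planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for reinforcement learning with function approximation usually contain an error floor that grows with the misspecification of the class. We show that a simulator removes this floor. Suppose that a class of pseudo-dimension $d$ predicts the next-state expectation of every function bounded by one with uniform error $\zeta$; the zero predictor achieves $\zeta=1$. For every fixed $\zeta<1$ and number of actions $A$, we estimate an optimal $Q$-value to any accuracy $\epsilon$ with a number of simulator calls polynomial in $d$, $1/(1-\gamma)$ and $1/\epsilon$. We assume no coverage condition, no core set and no structure in the rewards. The threshold is sharp: at $\zeta=1$ the cost is exponential in the horizon. For small $\zeta$ and large $A$, the optimal exponent of $1/\epsilon$ is $2+\Theta(\log A/\log(1/\zeta))$.

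## 1 Introduction

The cost of solving a Markov decision process (MDP) from simulated transitions is well understood when the states can be enumerated. It is linear in the number of state-action pairs and cubic in the horizon $H=1/(1-\gamma)$ [3]. Variance-reduced value iteration [19] and variance-reduced $Q$-learning [20] attain this rate up to logarithmic factors. When the state space is huge and unstructured, the cost is exponential in $H$ [12].

Function approximation is the usual way to bridge these two cases, and its usual price is bias. A misspecified class contributes an error that is multiplied by powers of the horizon, and often of the dimension, and that does not decrease with more samples. Standard guarantees therefore require a class that is much more accurate than the answer we want.

Wainwright [20] asked what variance-reduced $Q$-learning can achieve beyond the tabular setting. In that algorithm, recentering makes the *sampling noise* proportional to the current error. This paper shows that recentering can do the same for the *approximation error*. As a result, any class that beats the zero predictor by a constant margin supports planning to arbitrary accuracy at polynomial cost. This is an analogue for planning of the equivalence between weak and strong learning [18].

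**Related work and our contributions.** For kernels that are close in total variation to a linear model, the guarantees in [22, 11, 6] have an additive term that grows with the misspecification and the horizon. When only value functions are nearly linear, polynomial-cost methods must also amplify the error by a power of the dimension [7, 14]; see [23] for upper bounds under local access. Amortila et al. [1] show how to avoid amplification by distribution shift, but a floor remains.

Other methods have no floor but need something else. Sparse sampling [12] is exponential in $H$. The multilevel scheme of Beck et al. [4] is polynomial in $1/\epsilon$, with an exponent that diverges as $\gamma\to1$. Operator splitting [17] corrects a given approximate model, using exact Bellman updates and a model error of order $1-\gamma$. Closest in spirit, Belomestny [5] obtains the accuracy exponent $2$ on finite-dimensional state spaces when the kernels share a modulus of continuity in total variation. He also finds a phase transition caused by moving atoms. Our setting has neither a geometry nor a given model, so both the predictor and the states on which to fit it must be learned.

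We make three contributions.

- Theorem 1 gives polynomial query complexity for every class of finite pseudo-dimension and every $\zeta<1$. It covers misspecified linear MDPs, and low-rank MDPs with unknown features. The tolerated misspecification does not depend on $d$, $H$ or $\epsilon$.
- Theorem 2 gives a nearly Monte Carlo rate when $\zeta$ is small. For linear features, a variant needs only convex programming.
- Proposition 1 shows that the threshold is sharp, and that both exponents have the right order when there are sufficiently many actions.

Several tools are borrowed. Our estimator is a recursive multilevel Monte Carlo scheme [10, 8] of the kind used in [4]. Optimistic elimination with resets, and the growth of a core set by testing for distribution shift, follow Mhammedi et al. [15]. They assume realizability together with a form of coverability [21]. We also use splitting [16] and the known-set construction [13]. The main new point is that weak approximation alone implies usable forms of both realizability and coverability.

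Section 2 gives background, and Section 3 presents the algorithms and results. Section 4 contains the proofs, with auxiliary lemmas proved in the appendices.

**Notation.** The letter $c$ denotes a positive universal constant whose value may change. The notation $\widetilde O$ hides fixed powers of logarithms of the problem parameters. We write $[s]_a^b$ for the projection of $s$ onto $[a,b]$, and $|\Gamma|$ for the total mass of a measure $\Gamma$.

## 2 Background

### 2.1 Markov decision processes and local simulators

Let $\mathcal X$ be the state space, $\mathcal U$ a set of $A\ge2$ actions, and $\mathcal Z=\mathcal X\times\mathcal U$. We take $\mathcal X$ countable to avoid questions of measurability; its size never enters our bounds. The reward $r:\mathcal Z\to[0,1]$ is arbitrary. For $g:\mathcal X\to\mathbb R$, write $Pg(z)=\sum_yP(y\mid z)g(y)$. The Bellman operator is
$$\mathcal T\theta=r+\gamma P\big(\max_u\theta(\cdot,u)\big).$$
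Its fixed point $\theta^*$ takes values in $[0,H]$, and we set $v^*=\max_u\theta^*(\cdot,u)$. The $Q$-function of a policy $\pi$ is denoted by $\theta^\pi$.

We are given a pair $z_0=(x_0,u_0)$ and wish to estimate $\theta^*(z_0)$. A *call* to the simulator at $(x,u)$ returns $r(x,u)$ and an independent draw from $P(\cdot\mid x,u)$. Access is *local*: the state $x$ must be $x_0$ or the result of an earlier call.

### 2.2 Weak function classes

**Definition.** A class $\mathcal F$ of functions $\mathcal Z\to[-1,1]$ is *$\zeta$-accurate* if
$$\text{for every } g:\mathcal X\to[-1,1]\text{ there is } f\in\mathcal F\text{ with }\|f-Pg\|_\infty\le\zeta. \tag{1}$$

The class $\{0\}$ is $1$-accurate for every MDP. The algorithm knows $\mathcal F$ and $\zeta$, but not which $f$ goes with which $g$.

The pseudo-dimension of $\mathcal F$ is the VC dimension of the sets $\{(z,s):f(z)>s\}$. We assume that it is at most a known number $d\ge1$. Composition with a nondecreasing map does not increase it, so real-valued classes can be clipped to $[-1,1]$.

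We can also *round at scale* $\iota\in(0,1)$, moving every value toward zero to a multiple of $\iota$. The rounded class is $(\zeta+\iota)$-accurate. By Sauer's lemma, it has at most
$$(4n/\iota)^d \tag{2}$$
distinct restrictions to any $n$ pairs.

We use two standard facts [2, 9]. Suppose that a family of sets has at most $\Pi(n)$ traces on any $n$ points. Draw $n$ independent points from a distribution $\mu$, and put $\ell=1+\log(\Pi(2n)/\delta)$. With probability at least $1-\delta$:

- **(VC1)** every set has empirical frequency within $c\sqrt{\ell/n}$ of its $\mu$-mass;
- **(VC2)** every set of mass greater than $c\ell/n$ contains a sample point.

## 3 Variance-reduced planning with a weak class

### 3.1 Value iteration with oracle corrections

It helps to begin with an iteration that is allowed to consult $\theta^*$. Suppose that $\|\theta_m-\theta^*\|_\infty\le b_m$. The function $g=(v^*-\max_u\theta_m(\cdot,u))/b_m$ is bounded by one, and
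$$\theta^*=\mathcal T\theta_m+\gamma b_mPg.$$
If an oracle supplies the approximant $f_m\in\mathcal F$ of $Pg$, then
$$\theta_{m+1}=\mathcal T\theta_m+\gamma b_mf_m$$
has error at most $\gamma\zeta b_m$. Since the class only approximates a residual, the misspecification acts as an extra discount factor. Thus $\theta^*$ is described to accuracy $\epsilon$ by about $\log(H/\epsilon)/\log(1/\zeta)$ members of $\mathcal F$ and a lookahead of the same depth.

Three obstacles remain. We cannot evaluate $\mathcal T$, we have no oracle, and we have no distribution on which to fit the corrections.

### 3.2 An implementable form of the corrections

#### 3.2.1 The basic variance-reduced update

Let $\widehat V_0\equiv0,\widehat V_1,\dots,\widehat V_j$ be randomized routines that return a number at any state, and let $v_l=\mathbb E\widehat V_l$. Given sample sizes $n_0,n_1,\dots$, define
$$\widehat P_j(z)=\sum_{l=1}^j\frac1{n_{j-l}}\sum_{i=1}^{n_{j-l}}\Big\{\widehat V_l(y_{l,i})-\widehat V_{l-1}(y_{l,i})\Big\}. \tag{3}$$
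Here the $y_{l,i}$ are independent draws from $P(\cdot\mid z)$, and every use of a routine has fresh randomness. The sum telescopes in expectation, so $\mathbb E\widehat P_j=Pv_j$.

Given a lag $k\ge1$ and correction functions $h_j$, the routine at level $m\ge1$ is
$$\widehat\theta_m(z)=r(z)+\gamma\big\{\widehat P_j(z)+h_j(z)\big\},\qquad \widehat V_m(x)=\big[\max_u\widehat\theta_m(x,u)\big]_0^H, \tag{4}$$
where $j=\max\{m-k,0\}$. The pattern of simulator calls does not depend on the corrections.

Suppose that some function $w$ satisfies $\sum_yP(y\mid z)\,\mathbb E(\widehat V_l(y)-w(y))^2\le b_l^2$ for $0\le l\le j$. Independence and Minkowski's inequality then give
$$\operatorname{var}\widehat P_j(z)\le\sum_{l=1}^j\frac{(b_l+b_{l-1})^2}{n_{j-l}}. \tag{5}$$
The number $C_m$ of calls made by $\widehat V_m$ satisfies $C_0=0$ and
$$C_m\le A\Big\{1+\sum_{l=1}^jn_{j-l}(1+C_l+C_{l-1})\Big\}. \tag{6}$$

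In both algorithms below, $\epsilon\in(0,1/2]$ and $T=\lceil H\log(4H/\epsilon)\rceil$, so that $\gamma^TH\le\epsilon/4$.

#### 3.2.2 Choosing corrections by elimination

The first algorithm works for every $\zeta<1$. Put $\Delta=1-\zeta$, round $\mathcal F$ at scale $\Delta/4$, and set
$$k=1,\quad \lambda=1-\tfrac\Delta2,\quad b_m=H\lambda^m,\quad n=\lceil512A/\Delta^2\rceil,\quad n_i=n^{i+1},$$
$$\alpha=\frac{\epsilon}{6H},\qquad\beta=\frac{\epsilon}{12HT}.$$
Let $L$ be the least integer with $b_L\le\alpha/2$. A tuple $\mathbf f=(f_0,\dots,f_{L-1})\in\mathcal F^L$ specifies the corrections $h_j=b_jf_j$. The integers $R,N_0,N_1,J$ below are chosen in Section 4.1.

A *tree* $\omega$ at a state $x$ records the simulator responses needed for $R$ independent evaluations of $\widehat\theta_L(x,\cdot)$. One tree serves all tuples. Let $q_{\mathbf f}(\omega,u)$ be the median of the $R$ values obtained with $\mathbf f$, projected onto $[0,H]$. The policy $\pi_{\mathbf f}$ grows a fresh tree at each state and takes an action maximizing $q_{\mathbf f}$.

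A *probe* $\xi=(\omega,u,\omega'_1,\dots,\omega'_{N_0})$ consists of a tree at a state $x$, an action $u$, and fresh trees at $N_0$ independent successors of $(x,u)$. Define
$$e_{\mathbf f}(\xi)=q_{\mathbf f}(\omega,u)-r(x,u)-\frac\gamma{N_0}\sum_{i=1}^{N_0}\max_{u'}q_{\mathbf f}(\omega_i',u'),\qquad B_{\mathbf f}=\{\xi:e_{\mathbf f}(\xi)>3\alpha\}.$$

> **Algorithm 1.** Grow one tree $\omega_0$ at $x_0$. Initially all tuples are alive. Repeat at most $J$ times:
>
> 1. Choose a live tuple $\mathbf f$ maximizing $q_{\mathbf f}(\omega_0,u_0)$.
> 2. Draw $N_1$ independent probes. For each, start from $(\omega_0,u_0)$, follow $\pi_{\mathbf f}$ until a uniformly random time $t\in\{0,\dots,T-1\}$, and form a probe at the current tree and action $(\omega_t,u_t)$.
> 3. If at most a fraction $2\beta$ of these probes lie in $B_{\mathbf f}$, return $q_{\mathbf f}(\omega_0,u_0)$ and $\pi_{\mathbf f}$. Otherwise delete every tuple $\mathbf g$ for which $B_{\mathbf g}$ contains one of the probes.

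#### 3.2.3 Choosing corrections by regression

The second algorithm assumes $0<\zeta\le10^{-4}$. Round $\mathcal F$ at scale $\zeta$, and let $k\ge1$ be the largest integer with $1152\cdot4^k\zeta\le1$. Set
$$b_m=H2^{-m},\quad G=5\cdot2^k,\quad n_i=162A\,4^{i+k}(i+1)^2,$$
$$L=\lceil\log_2(4H^2G/\epsilon)\rceil,\qquad J=\lfloor4d/\zeta\rfloor+1.$$

The algorithm proceeds in stages $t=0,\dots,T$, with $\widehat V_{0,m}\equiv0$ and $\widehat V_{t,0}\equiv0$. We write $\widehat P_{t,j}$ for the estimator (3) built from the routines of stage $t$. The routine $\widehat V_{t+1,m}$ is given by (4), using $\widehat P_{t,j}$ and a correction $h_{t,j}$.

The corrections are fitted on a finite set $S$ of states. For $f,f'\in\mathcal F$, define the disagreement set
$$B(f,f')=\{y:\max_u|f(y,u)-f'(y,u)|>6\zeta\}.$$
Let $\mathcal B(S)$ be the family of disagreement sets that are disjoint from $S$. To *test* a pair $z$, draw $N_2$ successors of $z$. The test fails if some member of $\mathcal B(S)$ contains more than a fraction $6\zeta$ of them. The remaining sample sizes are chosen in Section 4.2.

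> **Algorithm 2.** Start with $S=\emptyset$, and perform at most $J$ runs of the following form.
>
> 1. For $t=0,\dots,T-1$ and $j=0,\dots,L$:
>    - Label each $z\in S\times\mathcal U$ with a median-of-means estimate of the mean of $\{\widehat V_{t,L}(y)-\widehat V_{t,j}(y)\}/(2Gb_j)$, where $y\sim P(\cdot\mid z)$.
>    - Choose $\widehat f\in\mathcal F$ within $3\zeta$ of all the labels, or arbitrarily if there is none. Set $h_{t,j}=[2Gb_j\widehat f\,]_{-2b_j}^{2b_j}$.
> 2. Return $r(z_0)$ plus $\gamma$ times the median of independent copies of $\widehat P_{T,L}(z_0)$.
>
> During a run, test $z_0$ and every pair at which (4) is evaluated. If the test at $z$ fails, add $N_3$ fresh successors of $z$ to $S$ and begin a new run.

If either algorithm exhausts its rounds or its candidates, it returns an arbitrary answer.

### 3.3 Theoretical guarantees

#### 3.3.1 Every nontrivial class suffices

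**Theorem 1.** *Let $\mathcal F$ be $\zeta$-accurate with $\zeta<1$ and pseudo-dimension at most $d$. For any $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$, Algorithm 1 makes at most*
$$\widetilde O(d^3)\cdot\Big(\frac H\epsilon\Big)^{\frac{c}{1-\zeta}\log\frac{A}{1-\zeta}}$$
*calls. With probability at least $1-\delta$, its estimate is within $\epsilon$ of $\theta^*(z_0)$, and its policy $\pi$ satisfies $\theta^\pi(z_0)\ge\theta^*(z_0)-2\epsilon$.*

The exponent depends on neither the horizon nor the dimension.

#### 3.3.2 A nearly Monte Carlo rate

**Theorem 2.** *Suppose in addition that $0<\zeta\le10^{-4}$. With probability at least $1-\delta$, Algorithm 2 returns an estimate within $\epsilon$ of $\theta^*(z_0)$. Its number of calls is at most*
$$\widetilde O\Big(d^5(A/\zeta)^c\,H\,(H^2/\epsilon)^{p}\Big),\qquad\text{where}\quad p\le2+c\,\frac{\log\big(A\log(1/\zeta)\big)}{\log(1/\zeta)}.$$

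#### 3.3.3 Misspecified linear and low-rank models

Suppose that for some $\phi:\mathcal Z\to\mathbb R^d$ and some unknown summable $\mu:\mathcal X\to\mathbb R^d$,
$$\sum_y\big|P(y\mid z)-\langle\phi(z),\mu(y)\rangle\big|\le\zeta\quad\text{for all }z. \tag{7}$$

**Corollary 1.** *Assume (7).*

*(a) If $\phi$ is known, Theorems 1 and 2 apply in their respective ranges of $\zeta$. If $\phi$ is only known to lie in a finite set $\Phi$, they apply with $d$ replaced by $c(d+\log|\Phi|)$.*

*(b) Suppose that $\phi$ is known and $0<\zeta':=(A\zeta^2)^{1/3}\le10^{-4}$. Then Theorem 2 holds with the exponent $p$ corresponding to $\zeta'$ and a prefactor polynomial in $d$, $A$ and $1/\zeta$, for a procedure whose only non-elementary steps are linear and semidefinite programs of polynomial size.*

For example, let each transition follow a linear MDP with probability $0.01$ and an arbitrary kernel otherwise, without revealing which. Then (7) holds with $\zeta=0.99$. Planning therefore has polynomial query complexity for each fixed $A$.

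#### 3.3.4 Lower bounds

Consider any procedure that makes at most $N$ calls and is $\epsilon$-accurate with probability at least $3/4$ on every MDP for which $\mathcal F$ is $\zeta$-accurate.

**Proposition 1.**

*(a) If $\zeta\in(0,1]$ and $2\epsilon<\gamma\zeta$, there is a class with $d=1$ for which*
$$N\ge\frac1{2A^2}\Big(\frac1{2\epsilon}\Big)^{\frac{\log A}{\log(1/(\gamma\zeta))}}.$$

*(b) If $\zeta\le1/2\le\gamma$, $A\ge64$ and $4\epsilon<\zeta$, there is a class with $d\le c\log(1/\epsilon)$ for which*
$$N\ge c\,\frac{\zeta^2}{A^2}\Big(\frac1{2\epsilon}\Big)^{2+\frac{\log(A/64)}{\log(2/\zeta)}}.$$

Part (a) adapts the tree of [12]. At $\zeta=1$ it is exponential in $H$, so the threshold in Theorem 1 is exact. When $\gamma\ge\zeta\ge1/2$ and $A\ge1/(1-\zeta)$, it matches the exponent of Theorem 1 up to a constant factor. When $A\ge\max\{128,\log(1/\zeta)\}$, part (b) matches the excess exponent $p-2$ of Theorem 2 up to a constant factor.

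It matters that (1) concerns all bounded $g$. Take the instance in (a) with $\zeta=1$ and multiply its rewards by a small number $\eta$. Every $Q$-function is then within $\eta$ of the class $\{0\}$, yet accuracy $\eta/10$ requires exponentially many calls. Approximating the value functions alone therefore leaves a real floor.

## 4 Proofs

### 4.1 Proof of Theorem 1

#### 4.1.1 High-level roadmap

The proof rests on three lemmas, proved in Appendix A. The first shows that some tuple represents $\theta^*$.

**Lemma 1 (Representation).** *With the parameters of Section 3.2.2, there is a tuple $\mathbf f^*$ for which $\mathbb E\max_u(\widehat\theta_L(x,u)-\theta^*(x,u))^2\le b_L^2$ at every state $x$. Moreover, $C_L\le(8An)^L$.*

The second shows that few pairs can have largely private successors. It is also used for Theorem 2.

**Lemma 2 (Private successors).** *Let $\mathcal F$ be $\zeta$-accurate with pseudo-dimension at most $d$, and let $\eta>0$. If pairs $z_1,\dots,z_m$ and disjoint sets $D_1,\dots,D_m$ satisfy $P(D_i\mid z_i)\ge\zeta+\eta$ for all $i$, then $m\le4d/\eta$.*

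The third turns this one-step property into a bound on the reach of all policies.

**Lemma 3 (Coverage).** *For each integer $\tau\ge1$, there is a measure $\Gamma$ on $\mathcal X$ with $|\Gamma|\le65dA^\tau/\Delta^2$ and the following property. Under any policy started at $x_0$, and at any time $t$, the law of $x_t$ is the sum of a measure bounded by $\Gamma$ and a measure of mass at most $\lambda^\tau$.*

We show that $\mathbf f^*$ is never deleted, that any returned answer is correct, and that the algorithm stops. Set
$$\tau=\Big\lceil\frac2\Delta\log\frac4\beta\Big\rceil,\qquad J=\Big\lceil\frac{133\,dA^{\tau+1}}{\Delta^2\beta}\Big\rceil,\qquad\kappa=\frac\beta{4J}.$$
Let $\mu_{\mathbf f}$ be the law of a probe drawn in Step 2, given $\omega_0$.

#### 4.1.2 The good event

We require the following properties throughout the execution.

1. Every tree $\omega$, grown at a state $x$, satisfies $\max_u|q_{\mathbf f^*}(\omega,u)-\theta^*(x,u)|\le\alpha$.
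2. In every probe, the average of $v^*$ over the $N_0$ successors is within $\alpha$ of its expectation.
3. In every round, the fraction of probes in $B_{\mathbf f}$ is within $\beta$ of $\mu_{\mathbf f}(B_{\mathbf f})$. Also, every $B_{\mathbf g}$ with $\mu_{\mathbf f}(B_{\mathbf g})>\kappa$ contains a probe.

By Lemma 1 and Markov's inequality, one evaluation has error greater than $\alpha$ with probability at most $1/4$. By Hoeffding's inequality, a tree therefore violates property 1 with probability at most $e^{-R/8}$. Property 2 also follows from Hoeffding's inequality.

A probe involves at most $s=(N_0+1)R(8An)^L$ pairs. By (2), the sets $B_{\mathbf g}$ have at most $(16ms/\Delta)^{dL}$ traces on any $m$ probes. Since $\kappa\le\beta^2$, property 3 follows from Hoeffding's inequality and (VC2), applied conditionally on the earlier rounds.

Thus all three properties hold with probability at least $1-\delta$ for
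$$R=\widetilde O(1),\qquad N_0=\widetilde O(H^2/\alpha^2),\qquad N_1=\widetilde O(dL/\kappa),$$
where the logarithms here include $\log J$ and $\log s$. We work on this event.

#### 4.1.3 Correctness

Properties 1 and 2 give $e_{\mathbf f^*}(\xi)\le3\alpha$ for every probe, so $\mathbf f^*$ stays alive. The chosen tuple therefore satisfies
$$q_{\mathbf f}(\omega_0,u_0)\ge\theta^*(z_0)-\alpha. \tag{8}$$

If the algorithm returns, then $\mu_{\mathbf f}(B_{\mathbf f})\le3\beta$. A probe $\xi_t$ formed at time $t$ satisfies
$$\mathbb E\,e_{\mathbf f}(\xi_t)=\mathbb E\big[q_{\mathbf f}(\omega_t,u_t)-r(x_t,u_t)-\gamma q_{\mathbf f}(\omega_{t+1},u_{t+1})\big].$$
Multiply by $\gamma^t$ and sum over $t<T$. Since $e_{\mathbf f}\le3\alpha+H\mathbf 1_{B_{\mathbf f}}$, we obtain
$$q_{\mathbf f}(\omega_0,u_0)\le\theta^{\pi_{\mathbf f}}(z_0)+3\alpha H+HT\mu_{\mathbf f}(B_{\mathbf f})+\gamma^TH\le\theta^{\pi_{\mathbf f}}(z_0)+\epsilon. \tag{9}$$
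As $\theta^{\pi_{\mathbf f}}\le\theta^*$, inequalities (8) and (9) prove both accuracy claims.

#### 4.1.4 Termination

Suppose that none of the $J$ rounds returns. Write $\mu_i$ and $B_i$ for the law and the set associated with the tuple chosen in round $i$. Property 3 gives $\mu_i(B_i)>\beta$. It also gives $\mu_i(B_j)\le\kappa$ for $j>i$, because the tuple of round $j$ survived round $i$. Hence the disjoint sets $D_i=B_i\setminus\bigcup_{j>i}B_j$ satisfy $\mu_i(D_i)\ge3\beta/4$.

Let $\nu_{x,u}$ be the law of a probe with a fresh tree at $x$ and the fixed action $u$. Let $\nu_0$ be the law of a probe at $(\omega_0,u_0)$. Define
$$\Gamma'=\nu_0+\sum_{x,u}\Gamma(x)\nu_{x,u},\qquad\text{so that}\quad|\Gamma'|\le66\,dA^{\tau+1}/\Delta^2.$$
For $t\ge1$, the law of $\xi_t$ given $x_t=x$ is bounded by $\sum_u\nu_{x,u}$. By Lemma 3, each $\mu_i$ is therefore bounded by $\Gamma'$ plus a measure of mass at most $\lambda^\tau\le\beta/4$. Summing over the disjoint sets gives
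$$\tfrac34J\beta\le|\Gamma'|+\tfrac14J\beta,$$
which contradicts the choice of $J$.

#### 4.1.5 Counting the calls

The number of calls is at most $cJN_1(T+N_0)R(8An)^L$, and $JN_1=\widetilde O(dLJ^2/\beta)$. Both $L$ and $\tau$ are at most $c\log(H/\epsilon)/\Delta$. Since $H/\epsilon\ge2$, all factors other than $\widetilde O(d^3)$ are together bounded by $(H/\epsilon)^{c\log(A/\Delta)/\Delta}$. ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 The number of runs

By (2), the disagreement sets have at most $(4mA/\zeta)^{2d}$ traces on any $m$ states. Put $\kappa=2\zeta/J$, and choose $N_2=\widetilde O(d/\zeta^2)$ and $N_3=\widetilde O(d/\kappa)$. By (VC1) and (VC2), the following hold with probability at least $1-\delta/2$.

- Every test estimates the masses of all disagreement sets to within $2\zeta$.
- Every batch added to $S$ from a pair $z$ meets all disagreement sets $B$ with $P(B\mid z)>\kappa$.

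On this event, a pair that passes its test belongs to
$$K=\{z:P(B\mid z)\le8\zeta\text{ for all }B\in\mathcal B(S)\}.$$
A pair $z$ that fails has $P(B\mid z)>4\zeta$ for some $B\in\mathcal B(S)$.

Suppose that there were $J$ failures, at pairs $z_i$ with sets $B_i$. For $j>i$, the set $B_j$ misses the batch drawn from $z_i$, so $P(B_j\mid z_i)\le\kappa$. The disjoint sets $D_i=B_i\setminus\bigcup_{j>i}B_j$ then satisfy $P(D_i\mid z_i)\ge2\zeta$. Lemma 2, applied to the unrounded class, gives $J\le4d/\zeta$, a contradiction. Hence some run finishes.

#### 4.2.2 Two ideal runs

Fix a run and condition on $S$, which determines $K$. For $a\in\{0,H\}$, let $\mathcal T^a\theta$ equal $\mathcal T\theta$ on $K$ and $a$ outside $K$. This operator is a monotone contraction; call its fixed point $\theta^a$. Since $\mathcal T^0\theta^*\le\theta^*\le\mathcal T^H\theta^*$, iteration gives
$$\theta^0\le\theta^*\le\theta^H. \tag{10}$$

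The *ideal run with parameter $a$* performs no tests. Whenever it evaluates (4) at a pair outside $K$, it uses the value $a$. Otherwise it is identical to the real run.

In an ideal run, let $v_{t,m}=\mathbb E\widehat V_{t,m}$, with the corrections already fitted held fixed. Let $\theta_{t+1}$ equal $r+\gamma Pv_{t,L}$ on $K$ and $a$ elsewhere. Put $w_0=0$, $w_{t+1}=\max_u\theta_{t+1}(\cdot,u)$, and
$$\mathcal E_{t,m}(x)=\big\{\mathbb E(\widehat V_{t,m}(x)-w_t(x))^2\big\}^{1/2}.$$

**Lemma 4.** *With $\widetilde O(\zeta^{-2})$ samples per label, an ideal run satisfies the following with probability at least $1-\delta/(8J)$. For all $t\le T$ and $m\le L$,*
$$\mathcal E_{t,m}(x)\le Gb_m\ \text{ for all }x,\qquad P\mathcal E_{t,m}^2(z)\le b_m^2\ \text{ for all }z\in K. \tag{11}$$

**Lemma 5.** *With $p=2+k^{-1}\log_2(2^{14}A^2k^3)$, we have $C_m\le A2^{pm}$ at every stage, excluding the calls made by tests.*

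Both lemmas are proved in Appendix B. Write $w^a=\max_u\theta^a(\cdot,u)$. The first bound in (11) gives
$$\|v_{t+1,L}-w^a\|_\infty\le Gb_L+\gamma\|v_{t,L}-w^a\|_\infty.$$
Consequently $\|v_{T,L}-w^a\|_\infty\le HGb_L+\gamma^TH\le\epsilon/2$.

If $z_0\in K$, then (5) and (11) give $\operatorname{var}\widehat P_{T,L}(z_0)\le b_L^2/9$. The median of $c\log(8J/\delta)$ copies is thus within $b_L\le\epsilon/2$ of the mean, with probability at least $1-\delta/(8J)$. So the ideal output is within $\epsilon$ of $\theta^a(z_0)$ with probability at least $1-\delta/(4J)$.

#### 4.2.3 Combining the bounds

Drive the real run and its two ideal runs with the same random draws, using separate draws for the tests. The three runs agree until (4) is evaluated outside $K$.

On the event of Section 4.2.1, a run that finishes has $z_0\in K$ and never makes such an evaluation. Its output therefore equals both ideal outputs. By a union bound over at most $2J$ ideal runs, with overall probability at least $1-\delta$ this output is within $\epsilon$ of both $\theta^0(z_0)$ and $\theta^H(z_0)$. By (10), it is within $\epsilon$ of $\theta^*(z_0)$.

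We have $|S|\le JN_3=\widetilde O(d^3/\zeta^3)$. The number of calls is therefore at most
$$\widetilde O\big(J\cdot TL\cdot|S|A\cdot\zeta^{-2}\cdot A2^{pL}\cdot N_2\big)=\widetilde O\big(d^5A^2\zeta^{-8}H\,2^{pL}\big).$$
Finally, $2^L\le40\cdot2^kH^2/\epsilon$ and $(40\cdot2^k)^p\le(A/\zeta)^c$. Since $k$ is of order $\log(1/\zeta)$, the exponent $p$ has the stated form. ∎

### 4.3 Proof of Corollary 1

**Part (a).** If $\|g\|_\infty\le1$, then $w=\sum_yg(y)\mu(y)$ satisfies $\|\langle\phi,w\rangle-Pg\|_\infty\le\zeta$. Clipped linear functions have pseudo-dimension at most $d$. If a union of $|\Phi|$ such classes shatters $m\ge d$ points, then $2^m\le|\Phi|(em/d)^d$. Hence $m\le c(d+\log|\Phi|)$.

**Part (b).** Run Algorithm 2 with the parameters for $\zeta'\ge\zeta$, using the linear class without clipping or rounding. We modify the fit and the test.

Estimate the labels to accuracy $\zeta$, and find $\widehat w$ fitting them within $2\zeta$. This is a linear program. Let $w^\circ$ be the true approximant and $\varrho=\widehat w-w^\circ$, so that $|\langle\phi,\varrho\rangle|\le4\zeta$ on $S\times\mathcal U$. Define
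$$\psi(y)=\sum_u\phi(y,u)\phi(y,u)^\top,\qquad\mathcal M=\{M\succeq0:\langle M,\psi(y)\rangle\le1\text{ for all }y\in S\}.$$
Then $M_\varrho=\varrho\varrho^\top/(16A\zeta^2)$ belongs to $\mathcal M$. Outside the set $\{y:\langle M_\varrho,\psi(y)\rangle\ge1/\zeta'\}$, the prediction error is at most $4\zeta'+\zeta\le8\zeta'$.

To test $z$, maximize the empirical mean of $\min\{\zeta'\langle M,\psi(y)\rangle,1\}$ over $M\in\mathcal M$, to within $\zeta'$. This is a semidefinite program. The test fails if the value found exceeds $6\zeta'$. The superlevel sets of $\langle M,\psi\rangle$ have VC dimension $O(d^2)$, so polynomially many draws estimate all their masses to within $\zeta'$. We then have the following alternatives.

- If the test passes, every set $\{\langle M,\psi\rangle\ge1/\zeta'\}$ with $M\in\mathcal M$ has mass at most $8\zeta'$. We use this property to define $K$.
- If the test fails, some set $\{\langle M,\psi\rangle>1\}$ with $M\in\mathcal M$ has mass greater than $4\zeta'$. This set is disjoint from $S$.

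Together with (VC2) for these sets, these are the only properties of the fit and the test used in Section 4.2 and Lemma 4. ∎

### 4.4 Proof of Proposition 1

**Part (a).** Let $k\ge1$ be the largest integer with $(\gamma\zeta)^k>2\epsilon$. The pair $z_0$ points to the root of an $A$-ary tree with $A^{k-1}$ leaves, whose edges are indexed by actions. Each transition follows its edge with probability $\zeta$, and otherwise enters an absorbing state $\dagger$. All other pairs lead to $\dagger$. The constant $(1-\zeta)g(\dagger)$ is within $\zeta$ of $Pg$, so the class of constants is $\zeta$-accurate.

Compare the MDP with no rewards to the one in which a uniformly random leaf has reward one. The values at $z_0$ differ by $(\gamma\zeta)^k$, so the procedure must distinguish the two cases. Its transcripts have total variation distance at most $N/A^{k-1}$. Hence $N\ge A^{k-1}/2$, and the claim follows from $(\gamma\zeta)^{k+1}\le2\epsilon$.

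**Part (b).** Let $k\ge1$ be the largest integer with $(\zeta/2)^k>2\epsilon$. There are layers of heights $0,\dots,k-1$, each with $m$ states. In each layer, a uniformly random half of the states have sign $\sigma=+1$, and the others have sign $-1$.

At height zero, positive states have reward one, and all actions lead to $\dagger$. All other rewards vanish. At greater heights, each positive state has one uniformly random *special* action, and negative states have none. A special action leads to the state $y$ in the next lower layer with probability $(1+\zeta\sigma(y))/m$. Any other action does so with probability $(1-\zeta\sigma(y))/m$.

Place $x_0$ at height $k$. Under one hypothesis $u_0$ is special, and under the other $x_0$ has no special action.

The functions that depend only on the layer form a $\zeta$-accurate class of pseudo-dimension at most $k+2$. By induction, the optimal values of positive and negative states at height $h$ differ by $(\gamma\zeta)^h$. The two hypotheses therefore give values of $\theta^*(z_0)$ that differ by $(\gamma\zeta)^k>2\epsilon$.

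In the *tree model*, every transition to a lower layer produces a new state. Its sign is drawn independently, and is positive with probability $(1\pm\zeta)/2$ according to the action. In the finite model, each call has probability $O(N/m)$ of repeating a state, and sampling without replacement changes the law of a new sign by $O(N/m)$. The two models can thus be coupled with failure probability $O(N^2/m)$, uniformly over procedures. Taking $m$ large, it suffices to treat the tree model.

**Lemma 6.** *In the tree model, the Kullback–Leibler divergence from the transcript law with no special action at $x_0$ to the law with $u_0$ special is at most $2A(16\zeta^2/A)^kN$.*

The proof is in Appendix C. By Pinsker's inequality, $N\ge(c/A)(A/(16\zeta^2))^k$. The claim follows from $(\zeta/2)^{k+1}\le2\epsilon$ and the identity $A/(16\zeta^2)=(2/\zeta)^2A/64$. ∎

## 5 Discussion

With a simulator, misspecification of the one-step predictions governs the exponent of the planning cost and places no limit on the attainable accuracy. This remains true up to the point at which the class is no better than the zero predictor.

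The results have limitations. The policies call the simulator when they act. This is unavoidable, since in the instance of Proposition 1(b) nothing observed elsewhere reveals the special action at a new state. Algorithm 1 is efficient in simulator calls only, and we do not know whether linear features admit a polynomial-time method for every $\zeta<1$. Finally, we have not optimized the constants or the powers of $d$ and $H$. In particular, it remains open whether the cubic horizon dependence of [20] can be recovered as $\zeta\to0$.

## A Auxiliary lemmas for Theorem 1

### A.1 Proof of Lemma 1

We choose $f_0^*,f_1^*,\dots$ in turn. Suppose that $\mathbb E(\widehat V_l(x)-v^*(x))^2\le b_l^2$ for all $x$ and all $l\le j$. This holds for $j=0$.

The function $g=(v^*-v_j)/b_j$ is bounded by one. Choose $f_j^*$ in the rounded class with $\|f_j^*-Pg\|_\infty\le\zeta+\Delta/4$. Then
$$\widehat\theta_{j+1}-\theta^*=\gamma(\widehat P_j-Pv_j)+\gamma b_j(f_j^*-Pg).$$
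Since $\lambda\ge1/2$, inequality (5) gives
$$\operatorname{var}\widehat P_j(z)\le4b_j^2\sum_{i\ge1}(4/n)^i\le\frac{32b_j^2}n\le\frac{\Delta^2b_j^2}{16A}.$$
Bounding the largest squared noise term by the sum over actions, we obtain
$$\big\{\mathbb E\max_u(\widehat\theta_{j+1}-\theta^*)^2(x,u)\big\}^{1/2}\le\Big(\frac\Delta4+\zeta+\frac\Delta4\Big)b_j=b_{j+1}.$$
Maximization and projection onto $[0,H]$ do not increase this error, which completes the induction.

For the cost, (6) and induction give
$$C_{j+1}\le A\Big\{1+3\sum_{l=1}^jn^{j-l+1}(8An)^l\Big\}\le A\{1+4n(8An)^j\}\le(8An)^{j+1}.\qquad∎$$

### A.2 Proof of Lemma 2

We may assume $\eta\le1$. Select each index independently with probability $\eta/2$. Given that $i$ is selected, the sum of $P(D_j\mid z_i)$ over the other selected indices has mean at most $\eta/2$. It is therefore less than $\eta$ with probability at least $1/2$. Hence there is a set $I$ with $|I|\ge m\eta/4$ such that
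$$\sum_{j\in I\setminus\{i\}}P(D_j\mid z_i)<\eta\quad\text{for all }i\in I.$$

For any signs $(\sigma_i)_{i\in I}$, the function $g=\sum_{i\in I}\sigma_i\mathbf 1_{D_i}$ is bounded by one and satisfies $\sigma_iPg(z_i)>\zeta$. Its approximant $f$ thus satisfies $\sigma_if(z_i)>0$ for all $i\in I$. So $\mathcal F$ shatters these pairs at threshold zero, and $|I|\le d$. ∎

### A.3 Proof of Lemma 3

We first construct a measure $\Lambda$ with
$$|\Lambda|\le64d/\Delta^2,\qquad\sum_y\big(P(y\mid z)-\Lambda(y)\big)_+\le\lambda\quad\text{for all }z. \tag{12}$$
Start from $\Lambda=0$. While some $z$ violates the second condition, replace $\Lambda$ by the pointwise maximum of $\Lambda$ and $P(\cdot\mid z)$.

After $m$ steps, using pairs $z_1,\dots,z_m$, we have $\lambda m<|\Lambda|\le m$. Partition $\mathcal X$ into sets $D_i$ on which $P(\cdot\mid z_i)$ attains the maximum. By Lemma 2 with $\eta=\Delta/4$, at most $16d/\Delta$ indices satisfy $P(D_i\mid z_i)\ge\zeta+\Delta/4$. Therefore
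$$\lambda m<\sum_iP(D_i\mid z_i)\le(\zeta+\Delta/4)m+16d/\Delta.$$
This forces $m<64d/\Delta^2$, so the process stops and (12) holds.

Now *mark* each transition $z\to y$ with probability $\min\{1,\Lambda(y)/P(y\mid z)\}$. Call a time marked if it is zero or if the transition into it is marked. Given the past, a transition is unmarked with probability at most $\lambda$. Hence the probability that the last marked time $s\le t$ satisfies $t-s\ge\tau$ is at most $\lambda^\tau$.

Let $W(x,y)=\sum_uP(y\mid x,u)$. For every $s$, the probability that $s$ is marked and $x_s=x$ is at most $(\Lambda+\delta_{x_0})(x)$. Each later transition probability is bounded by $W$, whatever the policy. On the event $t-s<\tau$, the law of $x_t$ is therefore bounded by
$$\Gamma=\sum_{i=0}^{\tau-1}(\Lambda+\delta_{x_0})W^i.$$
Each row of $W$ sums to $A\ge2$, so $|\Gamma|\le(|\Lambda|+1)A^\tau$. ∎

## B Auxiliary lemmas for Theorem 2

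### B.1 Proof of Lemma 4

The bounds (11) hold at $t=0$. They also hold at $m=0$, since $0\le w_t\le H$. Assume them at stage $t$, fix $m\ge1$, and let $j=\max\{m-k,0\}$, so that $b_j\le2^kb_m$.

**The fit.** Let $\rho=v_{t,L}-v_{t,j}$. Since $|\rho|\le\mathcal E_{t,L}+\mathcal E_{t,j}$, we have $\|\rho\|_\infty\le2Gb_j$, and $|P\rho|\le2b_j$ on $K$.

Put $g=\rho/(2Gb_j)$. Each sample used for the label at $z$ has mean $Pg(z)$ and second moment at most one, whether or not $z\in K$. With $\widetilde O(\zeta^{-2})$ samples, all labels of this stage are within $\zeta$ of their means, except with conditional probability $\delta/(8JT)$. Assume that this holds.

The rounded class contains $f^\circ$ with $\|f^\circ-Pg\|_\infty\le2\zeta$. This function is within $3\zeta$ of the labels, so the fit is feasible and $|\widehat f-f^\circ|\le6\zeta$ on $S\times\mathcal U$. Hence $B=B(\widehat f,f^\circ)$ belongs to $\mathcal B(S)$. At states outside $B$, we have $|\widehat f-Pg|\le8\zeta$.

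On $K$, the projection defining $h_{t,j}$ can only reduce the error, and it limits the error to $4b_j$. Thus
$$|h_{t,j}-P\rho|(y,u)\le16\zeta Gb_j+4b_j\mathbf 1_B(y)\qquad\text{for }(y,u)\in K.$$

**The noise.** If $j=0$ there is no noise. Otherwise $j=m-k$, and for $z\in K$ inequality (5) gives
$$\operatorname{var}\widehat P_{t,j}(z)\le\sum_{i\ge0}\frac{9\cdot4^{i+k}b_m^2}{n_i}\le\frac{b_m^2}{9A}.$$

**The inductive step.** Outside $K$, the estimate (4) equals $\theta_{t+1}$ exactly. On $K$, its error is $\gamma(\widehat P_{t,j}-Pv_{t,j})+\gamma(h_{t,j}-P\rho)$. Therefore
$$\mathcal E_{t+1,m}(y)\le\Big\{\frac13+80\cdot4^k\zeta+4\cdot2^k\mathbf 1_B(y)\Big\}b_m\le\Big\{\frac23+4\cdot2^k\mathbf 1_B(y)\Big\}b_m.$$
This is at most $Gb_m$. For $z\in K$, we have $P(B\mid z)\le8\zeta$. The $L^2(P(\cdot\mid z))$-norm of the right side is then at most $\{2/3+4\cdot2^k\sqrt{8\zeta}\}b_m\le b_m$. A union bound over the stages completes the proof. ∎

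### B.2 Proof of Lemma 5

Write $p=2+s$, so that $2^{sk}=2^{14}A^2k^3$ and $s\ge1/k$. Then $1-2^{-s}\ge1/(2k)$, and so
$$\sum_{i\ge0}(i+1)^22^{-si}\le\frac{2}{(1-2^{-s})^3}\le16k^3.$$
For $m\le k$ we have $C_m\le A$. For $m>k$, the induction hypothesis gives $1+C_l+C_{l-1}\le2A2^{pl}$ for $1\le l<m$. Hence, by (6),
$$\frac{C_m}A\le1+324A^2\,2^{pm}\,2^{-sk}\sum_{i\ge0}(i+1)^22^{-si}\le1+\frac{2^{pm}}3\le2^{pm}.\qquad∎$$

## C Proof of Lemma 6

Consider any randomized procedure with a bounded number of calls that explores the subtree of a state at height $h<k$. Let $Q_-$ and $Q_+$ be its transcript laws when that state is negative and positive. Write $\operatorname{hel}^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. We claim that
$$\operatorname{hel}^2(Q_-,Q_+)\le I_h\,\mathbb E_{Q_-}[\text{number of calls}],\qquad I_h=2(16\zeta^2/A)^h. \tag{13}$$
At height zero this holds because the transcripts agree unless a call is made.

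Assume (13) at height $h-1$, and consider a state at height $h$. Let $Q_u$ be the transcript law when $u$ is special. Index the children by the action and the order of the call that produces them. Their subtrees are independent under both $Q_-$ and $Q_u$. The log-likelihood ratio is therefore a sum of one term for each child of the action $u$.

Fix such a child $y$. Under $Q_-$, regard everything outside its subtree as the internal randomness of a procedure exploring that subtree. Let $Q_-^y$ and $Q_+^y$ be the transcript laws of this procedure, and let $N_y$ be its number of calls. The term for $y$ has expectation $\operatorname{KL}(M_-\|M_+)$, where
$$M_\pm=\tfrac{1\mp\zeta}2\,Q_-^y+\tfrac{1\pm\zeta}2\,Q_+^y.$$
Since $\zeta\le1/2$, we have $M_+\ge(Q_-^y+Q_+^y)/4$ and $M_-\ge Q_-^y/2$. Bounding the divergence by the $\chi^2$-divergence gives
$$\operatorname{KL}(M_-\|M_+)\le4\zeta^2\sum\frac{(Q_-^y-Q_+^y)^2}{Q_-^y+Q_+^y}\le8\zeta^2\operatorname{hel}^2(Q_-^y,Q_+^y)\le16\zeta^2I_{h-1}\,\mathbb E_{Q_-}N_y.$$

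Let $N_u$ count the calls in the subtrees below the action $u$. Summing over the children yields
$$\operatorname{KL}(Q_-\|Q_u)\le16\zeta^2I_{h-1}\,\mathbb E_{Q_-}N_u. \tag{14}$$
Since $Q_+=A^{-1}\sum_uQ_u$, convexity of the divergence and the inequality $\operatorname{hel}^2\le\operatorname{KL}$ prove (13) at height $h$.

Finally, apply (14) at $x_0$, with $h=k$ and $u=u_0$. This gives the bound $16\zeta^2I_{k-1}N=2A(16\zeta^2/A)^kN$. ∎
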